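\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[GUE fluctuations without rigidity]{Global spectral fluctuations in the GUE without rigidity estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Webb's theorem that the displacements of the GUE eigenvalues from their classical locations, suitably scaled, converge to a logarithmically correlated Gaussian field. The only asymptotic result we quote is Johansson's central limit theorem for a fixed smooth test function, which the original proof also uses. The rest follows from a deterministic identity for partial sums of eigenvalues and an elementary Fourier estimate. We obtain convergence in the Sobolev space $\mathcal S_{-\alpha}$ for every $\alpha>3/2$, which contains the original range $\alpha>3$.
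\end{abstract}

\maketitle

\section{Introduction}

This note concerns the joint fluctuations of all the eigenvalues of a large GUE matrix. A single eigenvalue in the bulk is asymptotically Gaussian, by a theorem of Gustavsson \cite{gustavsson}. Webb \cite{webb} measured the displacement of every eigenvalue in units of the local mean spacing and assembled these numbers into a step function $X_N$. He proved that $\pi X_N$ converges to a log-correlated Gaussian field in a Sobolev space $\mathcal S_{-\alpha}$, for $\alpha>3$. Our aim is a simpler proof of this theorem. The argument covers all $\alpha>3/2$.

Fields of this kind also arise from the characteristic polynomial \cite{fks} and from the eigenvalue counting function; see \cite{cflw}, and \cite{cl} for smooth Wigner matrices in the bulk. Those objects are linear statistics, whereas $X_N$ depends on the ordering of the eigenvalues. In \cite{webb} the two are compared by Taylor expansion. The remainder is controlled by second and fourth moment bounds for individual eigenvalues, based on \cite{dallaporta}. Tightness is then proved separately for low and high Chebyshev modes. This uses Airy asymptotics and tail bounds for the mean density, the Harer--Zagier recursion, and a variance estimate from \cite{fks}.

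We keep Johansson's theorem \cite{johansson} and replace the other steps by two facts about the centered counting function $h_N$. First, for every $C^1$ function $g$ there is an exact identity
\[
\int X_N\,g=\int u_N\,h_N,
\]
where $u_N$ is a random function close to $g$ in $L^1$, with at most three times its total variation. Second, for all $N$ and all $\xi\ne0$,
\[
\E|\widehat h_N(\xi)|^2\le \frac{5}{4|\xi|}.
\]
Together these give both the finite-dimensional limits and tightness. All modes are treated at once, and no rate of convergence for the individual eigenvalues is needed.

Both facts have precedents. The first rests on a comparison of integrated quantiles with integrated distribution functions. This goes back to Vervaat \cite{vervaat}, and the two-sided inequality we use is in Wei and Zitikis \cite[Theorem 2.1]{wz}. Bao, Pan and Zhou \cite{bpz} compared partial sums of eigenvalues with linear statistics in the bulk, using rigidity. For the second fact we differentiate a variance in $\xi$. Br\'ezin and Hikami \cite{bh} computed this derivative exactly (see also \cite{forrester}), and a similar device is used for semiclassical commutator bounds \cite{fm}. We also use the differential equation for the mean density due to G\"otze and Tikhomirov \cite{gt} (see also \cite{ht}). We prove what we need from these works; our contribution is the way the pieces are combined.

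Section \ref{sec:notation} contains the definitions, the theorem and the quoted results. Section \ref{sec:tools} establishes the two facts above, and Section \ref{sec:proof} deduces the theorem. The letter $C$ stands for an absolute constant, not always the same one.

\section{Notation, main result, and quoted results}\label{sec:notation}

We use the normalizations of \cite{webb}.

\subsection{The GUE and the fluctuation field}

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of an $N\times N$ Hermitian matrix $\mathcal H$ with density proportional to $e^{-2N\operatorname{Tr}\mathcal H^2}$. Put
\[
\sigma(x)=\frac2\pi\sqrt{(1-x^2)_+},\qquad G(x)=\int_{-\infty}^x\sigma(y)\,dy,
\]
and let $G^{-1}:[0,1]\to[-1,1]$ be the inverse of $G$ on $[-1,1]$. The classical locations are $\gamma_j=G^{-1}(j/N)$, $0\le j\le N$.

\begin{definition}
For $1\le j\le N$ let $I_j=(\gamma_{j-1},\gamma_j]$ and $m_j=N\int_{I_j}y\sigma(y)\,dy$. The fluctuation field is
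\[
X_N(x)=N\sigma(\gamma_j)(\lambda_j-m_j),\qquad x\in I_j.
\]
\end{definition}

We also need the centered linear statistics and counting function,
\[
L_N(f)=\sum_{j=1}^Nf(\lambda_j)-N\int f\sigma,\qquad
h_N(x)=NG(x)-\#\{j:\lambda_j\le x\}.
\]
With $\delta_N=\max_{1\le j\le N}|\lambda_j-\gamma_j|$, the function $h_N$ vanishes outside
\[
J_N=[-1-\delta_N,1+\delta_N].
\]
Integration by parts gives, for Lipschitz $f$,
\begin{equation}\label{eq:ibp}
L_N(f)=\int_\R f'h_N.
\end{equation}

We write $\widehat u(\xi)=\int e^{i\xi x}u(x)\,dx$. The total variation of $u$ on $\R$, jumps included, is denoted by $V(u)$. Functions given on $[-1,1]$ are extended by zero. If $u$ has compact support, then $2\|u\|_\infty\le V(u)$.

\subsection{Sobolev spaces}

The Chebyshev polynomials are defined by $T_k(\cos\theta)=\cos k\theta$ and $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$. They satisfy $T_{k+1}'=(k+1)U_k$.

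\begin{definition}
$\mathcal S_{-\alpha}$ is the Hilbert space of real sequences $(s_k)_{k\ge0}$ with
\[
\|s\|_{-\alpha}^2=\sum_{k\ge0}s_k^2(1+k^2)^{-\alpha}<\infty.
\]
A bounded function $F$ on $(-1,1)$ is identified with the sequence
\[
s_k(F)=\frac2\pi\int_{-1}^1F(x)U_k(x)\,dx.
\]
\end{definition}

A sequence $s$ represents the formal series $\sum_ks_kU_k(x)\sqrt{1-x^2}$.

\subsection{Main result}

Let $Y_0,Y_1,\dots$ be independent standard Gaussian variables. The limiting log-correlated field is
\[
X(x)=\sum_{k\ge0}\frac{Y_k}{\sqrt{k+1}}\,U_k(x)\sqrt{1-x^2},
\qquad\text{that is,}\qquad s_k(X)=\frac{Y_k}{\sqrt{k+1}}.
\]
For $\alpha>0$ we have $\E\|X\|_{-\alpha}^2<\infty$, so $X\in\mathcal S_{-\alpha}$ almost surely.

\begin{theorem}\label{th:main}
Let $\alpha>3/2$. As $N\to\infty$, the field $\pi X_N$ converges in distribution to $X$ in $\mathcal S_{-\alpha}$.
\end{theorem}

The case $\alpha>3$ is the main theorem of \cite{webb}. We do not claim that $3/2$ is optimal.

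\subsection{Linear statistics}

We quote the following case of \cite[Theorem 2.4]{johansson}.

\begin{theorem}[Johansson]\label{th:joh}
For real $f\in C_c^\infty(\R)$, $L_N(f)$ converges in distribution to a centered, possibly degenerate, Gaussian variable with variance
\[
\frac14\sum_{k\ge1}k\left(\frac2\pi\int_0^\pi f(\cos\theta)\cos k\theta\,d\theta\right)^2.
\]
\end{theorem}

Our only information on individual eigenvalues is the next lemma. It is classical, and it also follows from Theorem \ref{th:joh}.

\begin{lemma}\label{le:delta}
$\delta_N\to0$ in probability.
\end{lemma}

\begin{proof}
All limits here are in probability. Theorem \ref{th:joh} gives $L_N(f)/N\to0$ for $f\in C_c^\infty(\R)$, which is the semicircle law. As $G$ is continuous, $\|h_N\|_\infty/N\to0$. The eigenvalues are almost surely distinct, so $h_N(\lambda_j)/N=G(\lambda_j)-j/N$. Uniform continuity of $G^{-1}$ now gives $\max_j|G^{-1}(G(\lambda_j))-\gamma_j|\to0$.

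Since $G^{-1}(G(\lambda_j))$ is the point of $[-1,1]$ nearest to $\lambda_j$, it remains to exclude outliers. Take a smooth $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-1-\varepsilon,1+\varepsilon]$. The number of eigenvalues outside the latter interval is at most $-L_N(\chi)$. This tends to zero, because the variance in Theorem \ref{th:joh} vanishes for $\chi$.
\end{proof}

\subsection{The Hermite kernel}

We recall some exact formulas from \cite[Section 3.2]{agz}, with the variable rescaled by $2\sqrt N$. Let $\psi_0,\psi_1,\dots$ be the Hermite functions obtained by orthonormalizing $x^ne^{-Nx^2}$, $n\ge0$, in $L^2(\R)$. Write $p=\psi_N$ and $q=\psi_{N-1}$. The eigenvalues form a determinantal process with the projection kernel
\begin{equation}\label{eq:cd}
K(x,y)=\sum_{n=0}^{N-1}\psi_n(x)\psi_n(y)=\frac{p(x)q(y)-q(x)p(y)}{2(x-y)}.
\end{equation}
In particular, their one- and two-point functions are $K(x,x)$ and $K(x,x)K(y,y)-K(x,y)^2$. Moreover,
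\begin{equation}\label{eq:ladder}
p'=2N(q-xp),\qquad q'=2N(xq-p).
\end{equation}

\section{The fluctuation field and the counting function}\label{sec:tools}

Heuristically, $h_N(\lambda_j)=N(G(\lambda_j)-G(\gamma_j))$ is close to $N\sigma(\gamma_j)(\lambda_j-\gamma_j)$, so $X_N$ should resemble $h_N$. This was pointed out in \cite[Section 3]{webb}. We make the comparison after summing over $j$, where it becomes an identity. We then estimate $h_N$ in Fourier space.

\subsection{An exact identity}

This subsection is deterministic. Let $S_j=\sum_{i=1}^j(\lambda_i-m_i)$, with $S_0=0$.

\begin{lemma}\label{le:sandwich}
For $0\le j\le N$ there is a point $t_j\in J_N$ with $|t_j-\gamma_j|\le\delta_N$ and
\[
S_j=\int_{-\infty}^{t_j}h_N.
\]
\end{lemma}

\begin{proof}
Take $t_0=-1-\delta_N$. For $j\ge1$ consider
\begin{align*}
A(t)&=\sum_{i=1}^N\min(\lambda_i,t)-(N-j)t,\\
B(t)&=N\int\min(y,t)\sigma(y)\,dy-(N-j)t.
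\end{align*}
Bound the minimum by its first argument for $i\le j$ (respectively $y\le\gamma_j$), and by $t$ otherwise. This shows that
\[
\max A=A(\lambda_j)=\sum_{i\le j}\lambda_i,\qquad
\max B=B(\gamma_j)=\sum_{i\le j}m_i.
\]
Hence
\[
(A-B)(\gamma_j)\le S_j\le(A-B)(\lambda_j).
\]
By \eqref{eq:ibp}, $(A-B)(t)=\int_{-\infty}^th_N$. The intermediate value theorem gives a suitable $t_j$ between $\gamma_j$ and $\lambda_j$.
\end{proof}

The factor $N\sigma(\gamma_j)$ in $X_N$ will enter through the following weights.

\begin{lemma}\label{le:weights}
The numbers $w_j=N\sigma(\gamma_j)|I_j|$ satisfy $2\ge w_1\ge\dots\ge w_N=0$.
\end{lemma}

\begin{proof}
Concavity of $\sigma$ on $[-1,1]$ gives $1/N=\int_{I_1}\sigma\ge\frac12\sigma(\gamma_1)|I_1|$, so $w_1\le2$. Also $w_N=0$, since $\sigma(1)=0$.

Let $\tau=\sigma\circ G^{-1}$. Since $\tau'(G(x))=-x/(1-x^2)$ is decreasing, $\tau$ is concave, and so $\log\tau$ is concave on $(0,1)$. As $(G^{-1})'=1/\tau$,
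\[
w_j=\int_0^1\frac{\tau(j/N)}{\tau((j-v)/N)}\,dv.
\]
By concavity of $\log\tau$, the integrand is nonincreasing in $j$.
\end{proof}

\begin{proposition}\label{pr:identity}
Let $g\in C^1([-1,1])$ be real. For every realization of the eigenvalues there is a step function $u_N$, vanishing outside $J_N$, such that
\[
\int_{-1}^1X_Ng=\int_\R u_Nh_N
\]
and
\[
V(u_N)\le3V(g),\qquad \|u_N-g\|_1\le3V(g)\delta_N+\varepsilon_N(g).
\]
Here $\varepsilon_N(g)$ is nonrandom and tends to zero as $N\to\infty$.
\end{proposition}

\begin{proof}
Put $a_j=N\sigma(\gamma_j)\int_{I_j}g$ for $1\le j\le N$, and $a_0=a_{N+1}=0$. Summation by parts and Lemma \ref{le:sandwich} give
\[
\int_{-1}^1X_Ng=\sum_{j=1}^Na_j(S_j-S_{j-1})=\sum_{j=0}^N(a_j-a_{j+1})S_j=\int_\R u_Nh_N,
\]
where
\[
u_N=\sum_{j=0}^N(a_j-a_{j+1})\ind_{(-\infty,t_j]}.
\]
The coefficients sum to zero and every $t_j$ lies in $J_N$, so $u_N$ vanishes outside $J_N$.

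By the mean value theorem, $a_j=w_jg(x_j)$ for some $x_j\in I_j$. This formula extends to $j=0$ and $j=N+1$ if we set $x_0=-2$, $x_{N+1}=2$, $w_0=w_1$ and $w_{N+1}=0$. Lemma \ref{le:weights} then yields
\[
V(u_N)\le\sum_{j=0}^N|a_j-a_{j+1}|\le2V(g)+2\|g\|_\infty\le3V(g).
\]

Replacing each $t_j$ by $\gamma_j$ turns $u_N$ into the nonrandom function $g_N=\sum_{j=1}^Na_j\ind_{I_j}$. Therefore $\|u_N-g_N\|_1\le3V(g)\delta_N$. Finally, $w_j$ is $\sigma(\gamma_j)$ divided by the average of $\sigma$ over $I_j$, and $\max_j|I_j|\to0$. So $g_N\to g$ pointwise on $(-1,1)$, with $|g_N|\le2\|g\|_\infty$. Thus $\varepsilon_N(g)=\|g_N-g\|_1\to0$.
\end{proof}

\subsection{A Fourier estimate}

Write $e_\xi(x)=e^{i\xi x}$.

\begin{proposition}\label{pr:fourier}
For all $N\ge1$ and $\xi\in\R$, we have $\E|L_N(e_\xi)|^2\le\frac54|\xi|$.
\end{proposition}

\begin{proof}
We may assume $\xi>0$. We show that the variance is at most $\xi$ and that the squared mean is at most $\xi/4$.

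\smallskip
\emph{The variance.} By the determinantal structure, it equals
\[
v(\xi)=N-\iint e^{i\xi(x-y)}K(x,y)^2\,dx\,dy,
\]
and $v(0)=0$. Differentiation cancels the denominator in \eqref{eq:cd}:
\[
v'(\xi)=-\frac i2\iint e^{i\xi(x-y)}\bigl(p(x)q(y)-q(x)p(y)\bigr)K(x,y)\,dx\,dy.
\]
The integral is a difference of two matrix elements of the projection $K$ between unit vectors. Hence $|v'|\le1$ and $v(\xi)\le\xi$.

\smallskip
\emph{The mean.} Let $\rho(x)=K(x,x)/N$, an even probability density. From \eqref{eq:cd} and \eqref{eq:ladder} we obtain in turn
\begin{gather*}
\rho=p^2+q^2-2xpq,\qquad\rho'=-2pq,\qquad\rho''=4N(p^2-q^2),\\
\rho'''=16N^2\bigl(2pq-x(p^2+q^2)\bigr).
\end{gather*}
Consequently $\|\rho'\|_1\le2$ and
\[
(1-x^2)\rho'+x\rho=-\frac{\rho'''}{16N^2}.
\]
The density $\sigma$ is absolutely continuous, has $\|\sigma'\|_1=4/\pi<2$, and satisfies $(1-x^2)\sigma'+x\sigma=0$ almost everywhere. In particular, $|\widehat\rho(\xi)|$ and $|\widehat\sigma(\xi)|$ are at most $2/\xi$.

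The mean $d(\xi)=\E L_N(e_\xi)=N(\widehat\rho(\xi)-\widehat\sigma(\xi))$ is real, smooth and even, with $d(0)=d'(0)=0$. Taking Fourier transforms of the two differential equations and subtracting, we find
\[
d''+\frac3\xi\,d'+d=\frac{\xi^2}{16N}\,\widehat\rho.
\]
The energy $E=d^2+(d')^2$ therefore satisfies $E(0)=0$ and
\[
E'=-\frac6\xi(d')^2+\frac{\xi^2}{8N}\,\widehat\rho\,d'\le\frac{\xi}{4N}\sqrt E.
\]
Thus $(\sqrt{E+\varepsilon}\,)'\le\xi/(8N)$ for every $\varepsilon>0$, and so $|d(\xi)|\le\xi^2/(16N)$. The bounds on $\widehat\rho$ and $\widehat\sigma$ also give $|d(\xi)|\le4N/\xi$. Multiplying these two inequalities gives $d(\xi)^2\le\xi/4$.
\end{proof}

The function $u_N$ in Proposition \ref{pr:identity} is random, so we need a bound on $h_N$ that holds for all test functions simultaneously.

\begin{lemma}\label{le:pairing}
There are random variables $M_N\ge0$ with $\sup_N\E M_N<\infty$ such that
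\[
\left|\int_\R uh_N\right|\le M_N\,\|u\|_1^{1/4}\bigl(\|u\|_1+V(u)\bigr)^{3/4}
\]
for every realization and every compactly supported $u$ of bounded variation.
\end{lemma}

\begin{proof}
We have $|\widehat u(\xi)|\le\|u\|_1$ and $(1+|\xi|)|\widehat u(\xi)|\le\|u\|_1+V(u)$. Combine these bounds with exponents $1/4$ and $3/4$. Plancherel's theorem then gives the inequality with
\[
M_N=\frac1{2\pi}\int_\R\frac{|\widehat h_N(\xi)|}{(1+|\xi|)^{3/4}}\,d\xi.
\]
By \eqref{eq:ibp}, $L_N(e_\xi)=i\xi\,\widehat h_N(\xi)$. Proposition \ref{pr:fourier} thus gives $\E|\widehat h_N(\xi)|^2\le5/(4|\xi|)$, and
\[
\E M_N\le C\int_\R|\xi|^{-1/2}(1+|\xi|)^{-3/4}\,d\xi<\infty.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

As in \cite{webb}, we identify the limit on cylinder sets and then prove tightness. Each step is one application of Proposition \ref{pr:identity} and Lemma \ref{le:pairing}.

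\subsection{Convergence on cylinder sets}

\begin{lemma}\label{le:fdd}
For fixed $n\ge0$ and $c_0,\dots,c_n\in\R$,
\[
\sum_{k=0}^nc_ks_k(\pi X_N)\xrightarrow{\ d\ }\sum_{k=0}^n\frac{c_kY_k}{\sqrt{k+1}}.
\]
\end{lemma}

\begin{proof}
The left side is $\int_{-1}^1X_Ng$, where $g=2\sum_kc_kU_k$ on $[-1,1]$. Choose a real $f\in C_c^\infty(\R)$ that equals $\sum_k\frac{2c_k}{k+1}T_{k+1}$ on $[-1,1]$, so that $f'=g$ there. By Theorem \ref{th:joh}, $L_N(f)$ converges to a centered Gaussian variable with variance
\[
\frac14\sum_{k=0}^n(k+1)\left(\frac{2c_k}{k+1}\right)^2=\sum_{k=0}^n\frac{c_k^2}{k+1}.
\]
This is the required limit. Since $h_N$ vanishes outside $J_N$, Proposition \ref{pr:identity} and \eqref{eq:ibp} give
\[
\int_{-1}^1X_Ng-L_N(f)=\int_\R r_Nh_N,\qquad r_N=u_N-f'\ind_{J_N},
\]
with
\[
V(r_N)\le3V(g)+\|f''\|_1,\qquad
\|r_N\|_1\le\bigl(3V(g)+2\|f'\|_\infty\bigr)\delta_N+\varepsilon_N(g).
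\]
The first bound is constant, and the second tends to zero in probability by Lemma \ref{le:delta}. By Lemma \ref{le:pairing}, $\int r_Nh_N\to0$ in probability. Slutsky's theorem finishes the proof.
\end{proof}

\subsection{Tightness}

\begin{lemma}\label{le:tight}
For $\alpha>3/2$, the sequence $(X_N)$ is tight in $\mathcal S_{-\alpha}$.
\end{lemma}

\begin{proof}
In Proposition \ref{pr:identity} we have $\|u_N\|_1\le|J_N|\,\|u_N\|_\infty\le(1+\delta_N)V(u_N)$. So Lemma \ref{le:pairing} gives, for all $g\in C^1([-1,1])$ at once,
\begin{equation}\label{eq:bv}
\left|\int_{-1}^1X_Ng\right|\le3(2+\delta_N)M_N\,V(g).
\end{equation}

We apply this to $g=U_k$. The identity $U_k(\cos\theta)=\sum_{l=0}^ke^{i(k-2l)\theta}$ shows that $U_k(\cos\theta)$ is bounded by $k+1$, and its $\theta$-derivative by $(k+1)^2$. Also, for $0<\theta<\pi$,
\[
\left|\frac{d}{d\theta}U_k(\cos\theta)\right|
=\frac{|(k+1)\cos((k+1)\theta)-U_k(\cos\theta)\cos\theta|}{\sin\theta}
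\le\frac{2(k+1)}{\sin\theta}.
\]
Integrating the smaller of the two derivative bounds and adding the jumps at $\pm1$, we get
\[
V(U_k\ind_{[-1,1]})\le Cb_k,\qquad b_k=(k+1)\log(k+2).
\]
By \eqref{eq:bv}, $|s_k(X_N)|\le R_Nb_k$ for every $k$, where $R_N=C(2+\delta_N)M_N$. The real random variables $R_N$ are tight by Lemmas \ref{le:delta} and \ref{le:pairing}.

For $\alpha>3/2$ we have $\sum_kb_k^2(1+k^2)^{-\alpha}<\infty$. Hence, for each $R$, the set $\{s:|s_k|\le Rb_k\text{ for all }k\}$ is compact in $\mathcal S_{-\alpha}$. It contains $X_N$ whenever $R_N\le R$.
\end{proof}

\subsection{Conclusion of the proof}

Let $\alpha>3/2$. By Lemma \ref{le:tight} and Prohorov's theorem, every subsequence of $(\pi X_N)$ has a further subsequence that converges in distribution in $\mathcal S_{-\alpha}$. The coordinates $s_k$ are continuous. So, by Lemma \ref{le:fdd} and the Cram\'er--Wold theorem, any such limit has the same finite-dimensional distributions as $X$. The coordinates generate the Borel $\sigma$-algebra of $\mathcal S_{-\alpha}$, and therefore the limit has the law of $X$. This proves Theorem \ref{th:main}. \qed

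\end{document}
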